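# AN ELEMENTARY PROOF OF THE IBP-MONDEQ THEOREM VIA WEIGHTED CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interval bound propagation (IBP) can certify a deep equilibrium layer if an associated doubled fixed-point equation is well-posed. Wei & Kolter (2022) parameterize exactly the weights for which this equation satisfies a positive-definiteness condition, and deduce that it then has a unique solution. Their proof combines a spectral analysis of block matrices, M-matrix theory, and monotone operator theory. We prove the full theorem without any of these. The key observation is that a single inequality for $x^\top Ay$ gives positive definiteness at $x=y$ and an explicit contraction norm at $x=Ay$. The converse takes one linear system and a sign check. No eigenvalues appear, and the only result used beyond elementary linear algebra is Banach's fixed-point theorem.

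## 1 INTRODUCTION

A deep equilibrium (DEQ) layer (Bai et al., 2019) outputs the solution of a fixed-point equation, so its weights must ensure that there is exactly one solution. Robustness certification raises this issue a second time, because IBP (Mirman et al., 2018; Gowal et al., 2018) produces another fixed-point equation, of twice the dimension, for upper and lower bounds on the output.

The main theorem of Wei & Kolter (2022) handles both equations and underlies their IBP-MonDEQ layer. It makes three assertions: a certain row-and-column normalization of the weights makes the doubled system positive definite; every weight matrix with this property arises from that normalization; and both equations are then uniquely solvable. In the original proof, the first assertion requires two lemmas on eigenvalues, the second also invokes a scaling theorem for M-matrices, and the third invokes the theory of monotone operator networks.

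This paper observes that the normalization itself specifies a norm in which the layer contracts. The weights of this norm can be read off from the row sums. Moreover, the IBP doubling preserves the normalization, so the doubled equation needs no separate analysis.

We make two contributions: 1) We give a short, self-contained proof of the entire theorem, in which the first and third assertions are two substitutions into one inequality. 2) We show that the same calculation yields a dimension-free convergence rate for the undamped IBP iteration, and recovers the validity of the interval bounds and the relaxed parameterization of Wei & Kolter (2022).

## 2 BACKGROUND

**Notation.** The symbols $|\cdot|$, $\max$, $\min$ and $\leqslant$ act entrywise, $\mathbf 1$ is the all-ones vector, and $\sigma(t)=\max\{t,0\}$ is the ReLU. For a square matrix $B$, possibly nonsymmetric, $B\succ0$ means that $x^\top Bx>0$ for all real $x\neq0$.

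**Equilibrium equations.** For $W\in\mathbb R^{h\times h}$, let $W_+=\max\{W,0\}$, $W_-=\min\{W,0\}$, and

$$\widehat W\triangleq\begin{bmatrix}W_+&W_-\\W_-&W_+\end{bmatrix}.$$

Given $v,\bar v,\underline v\in\mathbb R^h$, the standard and IBP equilibrium equations are

$$z^\star=\sigma(Wz^\star+v),\qquad \begin{bmatrix}\bar z^\star\\ \underline z^\star\end{bmatrix}=\sigma\left(\widehat W\begin{bmatrix}\bar z^\star\\ \underline z^\star\end{bmatrix}+\begin{bmatrix}\bar v\\ \underline v\end{bmatrix}\right).\tag{2.1}$$

**Weighted contractions.** For positive weights $w_i$, let $\|y\|_w^2=\sum_iw_iy_i^2$. We call $A\in\mathbb R^{n\times n}$ a *weighted contraction* if there are positive weights $w$ and $0\leqslant\kappa<1$ such that $\|Ay\|_w\leqslant\kappa\|y\|_w$ for all $y$. Since $\sigma$ is 1-Lipschitz in each coordinate, such a matrix satisfies

$$\|\sigma(Az+b)-\sigma(Az'+b)\|_w\leqslant\|A(z-z')\|_w\leqslant\kappa\|z-z'\|_w.\tag{2.2}$$

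Banach's theorem states that a self-map of a nonempty complete metric space with Lipschitz constant below 1 has exactly one fixed point, to which its iterates converge from every starting point. By (2.2), it applies to $z\mapsto\sigma(Az+b)$ for every $b\in\mathbb R^n$.

## 3 ANALYZING IBP-MONDEQS USING WEIGHTED NORMS

Section 3.1 states the theorem and two companion results. Section 3.2 proves the theorem in full, and Section 3.3 extracts a convergence rate from the proof.

### 3.1 FIXED POINTS OF THE EQUILIBRIUM EQUATIONS

**Theorem 3.1** (Wei & Kolter, 2022, Theorem 3.1). *Let $W\in\mathbb R^{h\times h}$. Then $I-\widehat W\succ0$ if and only if there are a matrix $M$ and a diagonal matrix $D$ such that*

$$W=D^{-1/2}MD^{-1/2},\qquad D_{i,i}>\frac{(|M|\mathbf 1)_i+(|M|^\top\mathbf 1)_i}{2}\quad\text{for all }i.\tag{3.1}$$

*For such $W$, both equations in (2.1) have unique solutions for all $v,\bar v,\underline v\in\mathbb R^h$.*

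The next statement explains why these solutions certify robustness.

**Proposition 3.2** (Wei & Kolter, 2022, Proposition 3.2). *If $I-\widehat W\succ0$ and $\underline v\leqslant v\leqslant\bar v$, then the solutions of (2.1) satisfy $\underline z^\star\leqslant z^\star\leqslant\bar z^\star$.*

**LBEN parameterization.** Following the Lipschitz-bounded equilibrium networks (LBENs) of Revay et al. (2020), the class (3.1) can be enlarged by a diagonal change of coordinates.

**Theorem 3.3** (Wei & Kolter, 2022, Theorem 3.3). *A positive diagonal $\Lambda$ with $\Lambda-\Lambda|W|\succ0$ exists if and only if $W=\Gamma W_0\Gamma^{-1}$ for some positive diagonal $\Gamma$ and some $W_0$ of the form (3.1). For such $W$, both equations in (2.1) have unique solutions for all inputs, and $\underline v\leqslant v\leqslant\bar v$ implies $\underline z^\star\leqslant z^\star\leqslant\bar z^\star$.*

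We derive these two companion results in Section A. Neither is used to prove Theorem 3.1.

### 3.2 PROOF OF THEOREM 3.1

We need one lemma, which holds in every dimension.

**Lemma 3.4.** *If $A=D^{-1/2}MD^{-1/2}$ has the form (3.1), then $I-A\succ0$ and $A$ is a weighted contraction.*

*Proof.* Let $p_i=(|M|\mathbf 1)_i/D_{i,i}$ and $q_i=(|M|^\top\mathbf 1)_i/D_{i,i}$. These are nonnegative, and (3.1) says that $p_i+q_i<2$. Applying $2|st|\leqslant s^2+t^2$ to each term gives, for all $x,y$,

$$2x^\top Ay\leqslant\sum_{i,j}|M_{i,j}|\left(\frac{x_i^2}{D_{i,i}}+\frac{y_j^2}{D_{j,j}}\right)=\sum_ip_ix_i^2+\sum_iq_iy_i^2.\tag{3.2}$$

Taking $x=y\neq0$ gives $y^\top Ay<y^\top y$, so $I-A\succ0$. Taking $x=Ay$ gives

$$\sum_i(2-p_i)(Ay)_i^2\leqslant\sum_iq_iy_i^2.$$

Hence $\|Ay\|_w\leqslant\kappa\|y\|_w$, where $w_i=2-p_i>0$ and $\kappa^2=\max_iq_i/w_i<1$. $\square$

*Proof of Theorem 3.1.* **Sufficiency and unique solutions.** Suppose that $W$ has the form (3.1). Positive scaling preserves signs, so $\widehat W=\widetilde D^{-1/2}\widehat M\widetilde D^{-1/2}$ with $\widetilde D=\operatorname{diag}(D,D)$. Because $|M_+|+|M_-|=|M|$, the absolute row and column sums of $\widehat M$ are those of $M$, listed twice. Thus $\widehat W$ also has the form (3.1). By Lemma 3.4, $I-\widehat W\succ0$, and both $W$ and $\widehat W$ are weighted contractions. By (2.2) and Banach's theorem, both equations in (2.1) have unique solutions.

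**Necessity.** Suppose that $I-\widehat W\succ0$, and let $S=(|W|+|W|^\top)/2$. Since $W_+-W_-=|W|$, every $x\neq0$ satisfies

$$0<\frac12\begin{bmatrix}x\\-x\end{bmatrix}^\top(I-\widehat W)\begin{bmatrix}x\\-x\end{bmatrix}=x^\top(I-|W|)x=x^\top(I-S)x.\tag{3.3}$$

In particular, $I-S$ is invertible, so there is a vector $d$ with $d=Sd+\mathbf 1$.

To check that $d$ is positive, let $u=\max\{-d,0\}$. The entries of $S$ are nonnegative, so $Su\geqslant0$ and $Su\geqslant-Sd\geqslant-d$. Together these give $Su\geqslant u$. As $u\geqslant0$, we get $u^\top(I-S)u\leqslant0$, and (3.3) forces $u=0$. Therefore $d\geqslant0$, and $d=Sd+\mathbf 1\geqslant\mathbf 1$.

Set $D_{i,i}=d_i^2$ and $M_{i,j}=d_iW_{i,j}d_j$. Then $W=D^{-1/2}MD^{-1/2}$, and

$$\frac{(|M|\mathbf 1)_i+(|M|^\top\mathbf 1)_i}{2}=d_i(Sd)_i=d_i^2-d_i<D_{i,i}.\qquad\square$$

### 3.3 CONVERGENCE OF THE UNROLLED NETWORK

**Undamped iteration.** Wei & Kolter (2022) motivate the IBP equation as the limit of IBP on an infinitely deep weight-tied network. They treat this interpretation as informal and use damped iterations in their proofs. The proof above shows that the undamped iteration itself converges. By (2.2), this remains true for any coordinatewise 1-Lipschitz activation.

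**An explicit rate.** Their implementation chooses $D$ so that $p_i+q_i=2(1-m)$ for a hyperparameter $m\in(0,1)$. In that case $2m\leqslant w_i\leqslant2$ and $q_i/w_i=1-2m/w_i\leqslant1-m$. Thus, for $W$ of the form (3.1) with this $D$, and for $A\in\{W,\widehat W\}$, the iterates $z_{k+1}=\sigma(Az_k+b)$ approach their fixed point $z_\infty$ at a rate independent of $h$:

$$\|z_k-z_\infty\|_2\leqslant m^{-1/2}(1-m)^{k/2}\,\|z_0-z_\infty\|_2.$$

**Example 3.5.** The weights in Lemma 3.4 cannot be dropped. Example 3.6 of Wei & Kolter (2022) takes $W=M=\begin{bmatrix}0&1.9\\0.05&0\end{bmatrix}$ and $D=I$, so that $W$ has Euclidean operator norm $1.9$. The lemma shows that this matrix contracts with $w=(0.1,\,1.95)$.

## 4 COMPARISON WITH EARLIER PROOFS

**The original proof.** The only earlier proof of the whole theorem that we know is that of Wei & Kolter (2022). Table 1 lists its ingredients and their replacements. Everything in the right column is written out above, so the saving does not come from moving work into citations.

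Table 1: **Ingredients of the two proofs.**

| Step | Wei & Kolter (2022) | This paper |
|---|---|---|
| Relating $W$ and $\widehat W$ | Eigenvalues of block matrices and a comparison of top eigenvalues (their Claim 3.5 and Lemma 3.4) | Absolute row and column sums are preserved; test on $(x,-x)$ |
| Positive definiteness | Diagonal dominance criterion | (3.2) at $x=y$ |
| Unique solutions | Monotone operator splitting (Winston & Kolter, 2020) | (3.2) at $x=Ay$, then Banach's theorem |
| Constructing $D$ and $M$ | M-matrix scaling theorem (Plemmons, 1977), then a symmetric/skew-symmetric decomposition | Solve $d=Sd+\mathbf 1$ and check signs |

**Other routes to well-posedness.** El Ghaoui et al. (2021) prove unique solvability of $z=\sigma(Az+b)$, and convergence of the undamped iteration, when the Perron–Frobenius eigenvalue of $|A|$ is below 1. Jafarpour et al. (2021) and Davydov et al. (2022) treat a closely related doubled system under a weighted $\ell_\infty$ matrix-measure condition. These criteria cover more matrices than (3.1), and we do not claim a new class of well-posed networks. However, they address only the last assertion of Theorem 3.1. A proof through them must establish the criterion and then derive a spectral bound or suitable $\ell_\infty$ weights from (3.1). In Lemma 3.4, one substitution into an inequality already needed for the first assertion replaces both steps.

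## 5 ADDITIONAL RELATED WORKS

**Matrix inequalities.** The elementary devices we use are classical. Inequality (3.2) is the arithmetic–geometric mean form of the estimate behind Schur's test (Schur, 1911). It can also be viewed as a diagonal instance of the block-matrix certificate that Ando (1973) uses to characterize numerical radius at most one.

**M-matrices.** Positivity of $d$ is a case of the theorem of Stieltjes that a symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Scaling by $(I-S)^{-1}\mathbf 1$ is standard in this area (see Berman & Plemmons, 1994). Our sign check is the usual proof of the weak maximum principle, which tests an equation against the negative part of its solution. The necessity argument is thus a direct specialization of known ideas, with the surrounding theory removed.

**Diagonal contraction metrics.** Diagonally weighted Euclidean norms are an established tool for networks with coordinatewise activations (Kaszkurewicz & Bhaya, 2000; Revay & Manchester, 2019). Gokhale et al. (2026) give matrix-inequality conditions for contraction of such networks. What we add is that the parameterization (3.1) supplies such a norm in closed form, for $W$ and $\widehat W$ alike, through the same estimate that proves positive definiteness.

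## 6 CONCLUSION

We have proved the IBP-MonDEQ theorem from one bilinear inequality and one linear system. The argument also explains the stability of IBP for these infinitely deep networks: the contraction norm and factor depend only on normalized absolute row and column sums, and IBP leaves those sums unchanged.

## A REMAINING PROOFS FOR SECTION 3

*Proof of Proposition 3.2.* If $\underline z\leqslant z^\star\leqslant\bar z$, then $W_+\geqslant0\geqslant W_-$ gives

$$W_+\underline z+W_-\bar z+\underline v\;\leqslant\;Wz^\star+v\;\leqslant\;W_+\bar z+W_-\underline z+\bar v.$$

Since $\sigma$ is nondecreasing, one step of the undamped IBP iteration preserves the inequalities $\underline z\leqslant z^\star\leqslant\bar z$. Start the iteration at $\bar z=\underline z=z^\star$. By Section 3.2, $\widehat W$ is a weighted contraction, so the iterates converge to $(\bar z^\star,\underline z^\star)$. The inequalities pass to the limit. $\square$

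*Proof of Theorem 3.3.* First, a matrix $W_0$ has the form (3.1) if and only if $I-|W_0|\succ0$. The forward implication is Lemma 3.4 applied to $|W_0|=D^{-1/2}|M|D^{-1/2}$. The reverse implication is the argument following (3.3), which uses only this positive definiteness.

Next, for positive diagonal matrices related by $\Lambda=\Gamma^{-2}$, and with $W_0=\Gamma^{-1}W\Gamma$, we have

$$\Lambda-\Lambda|W|=\Gamma^{-1}(I-|W_0|)\Gamma^{-1}.$$

The left side is positive definite exactly when $I-|W_0|$ is, which proves the equivalence.

Finally, a positive diagonal similarity preserves weighted contractions: if $A$ contracts with weights $w_i$, then $\Gamma A\Gamma^{-1}$ contracts with weights $w_i/\Gamma_{i,i}^2$. By Section 3.2, $W_0$ and $\widehat{W_0}$ are weighted contractions. Hence so are $W=\Gamma W_0\Gamma^{-1}$ and $\widehat W=\widetilde\Gamma\,\widehat{W_0}\,\widetilde\Gamma^{-1}$, where $\widetilde\Gamma=\operatorname{diag}(\Gamma,\Gamma)$. Unique solvability follows from (2.2) and Banach's theorem, and the proof of Proposition 3.2 gives the interval bounds. $\square$
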